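\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont,fullpage}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Da}{\widetilde D_\alpha}
\newcommand{\Ha}{\widetilde H^{\uparrow}_\alpha}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{The optimal continuity bound for sandwiched R\'enyi distances\\
of order $\alpha>1$ to convex sets of states}
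\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the sandwiched R\'enyi divergence of order $\alpha\in(1,\infty)$ from a state of a finite-dimensional quantum system to a compact convex set of states. We determine the best trace-distance continuity bound that holds for all sets for which this quantity never exceeds $\log\kappa$. This sharpens and extends the Lipschitz bound of Hanson and Datta for the R\'enyi entropy, and improves on the later bounds of Bluhm, Capel, Gondolf and M\"obus. For the sandwiched conditional entropy of a $d$-dimensional system, with quantum side information of unrestricted finite dimension, our bound is the exact modulus of continuity on explicit ranges of parameters. For each order and each distance in $(0,1)$, these include all sufficiently large $d$. Elsewhere the bound exceeds the modulus by at most $\log\frac{d^2-2}{d^2-3}$. The proof integrates a trace inequality along a flow that moves both arguments of the divergence.
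\end{abstract}

\section{Introduction}

A continuity bound limits how much an entropy can change when the state is perturbed. For the von Neumann entropy such a bound was found by Fannes \cite{Fan73}, and its optimal form by Audenaert \cite{Aud07}, who also treated the R\'enyi entropies $H_\alpha$ with $\alpha<1$. In these cases the entropy is concave, and the worst pair of states consists of a pure state and a noisy copy of it.

For $\alpha>1$ concavity fails in general, and the entropy can change fastest at highly mixed states. Hanson and Datta \cite{HD19} studied this regime by means of majorization flow. They proved that states of a $d$-dimensional system within trace distance $\eps$ satisfy
\begin{equation}\label{eq:HD}
|H_\alpha(\rho)-H_\alpha(\sigma)|\le\frac{\alpha}{\alpha-1}\,\frac{d\,\eps}{\ln 2},
\end{equation}
and that the optimal Lipschitz constant grows at least like $d^{1-1/\alpha}$.

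Much of the later work concerns conditional entropies. With classical conditioning, tight bounds were obtained by Alhejji and Smith \cite{AS20} for the Shannon entropy and by Jabbour and Datta \cite{JD22} for $\alpha<1$. With quantum conditioning, they were obtained by Berta, Costa Rico, Kossmann, Lami and Zeiss \cite{BCK26} for $\alpha=1$ and by Cheng and Liu \cite{CL26} for $\alpha\in[\frac12,1)$. All of these have the same form as Audenaert's bounds. For $\alpha>1$, bounds were given by Marwah and Dupuis \cite{MD22}, by Beigi and Goodarzi \cite{BG23}, and by Bluhm, Capel, Gondolf and M\"obus \cite{BCGM}. The last of these papers has the strongest trace-distance bounds that we know of in the literature. It treats the general quantity
\[
\Da(\rho\|\cC):=\inf_{\tau\in\cC}\Da(\rho\|\tau),
\]
where $\Da$ is the sandwiched R\'enyi divergence and $\cC$ is a compact convex set of states with $\Da(\cdot\|\cC)\le\log\kappa$. Up to sign and an additive constant, the R\'enyi entropy and the sandwiched conditional entropy are of this form.

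In this article we find the optimal bound in that general setting. In finite dimensions, for $\alpha\in(1,\infty)$ and trace distance at most $\eps\in(0,1-1/\kappa]$, we prove that $|\Da(\rho\|\cC)-\Da(\sigma\|\cC)|$ is at most
\begin{equation}\label{eq:g}
g_{\alpha,\kappa}(\eps):=\frac{\alpha}{\alpha-1}\,\max_{1/\kappa\le\theta\le1-\eps}\,
\log\frac{\eps\,\kappa^{1-1/\alpha}+(1-\eps)\,\theta^{1/\alpha-1}}
{\big((1-\eps)^\alpha\theta^{1-\alpha}+\eps^\alpha(1-\theta)^{1-\alpha}\big)^{1/\alpha}}.
\end{equation}
For every such $\alpha$, $\kappa$ and $\eps$, some set $\cC$ and pair of states attain this value. The endpoint $\theta=1/\kappa$ gives Audenaert's expression, but the maximum may lie in the interior of the interval.

\paragraph{Overview and summary of contributions}
\begin{itemize}
\item In Section~\ref{sec:flow} we define a flow on pairs of positive operators and state a lower bound for the divergence along it (Theorem~\ref{thm:flow}). The proof is in Section~\ref{sec:proof}.
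\item In Section~\ref{sec:bounds} we derive the optimal trade-off between $\Da(\rho\|\cC)$ and $\Da(\sigma\|\cC)$ over the above class of sets (Theorem~\ref{thm:tradeoff}). Our main result, Theorem~\ref{thm:main}, follows from it.
\item In Section~\ref{sec:conditional} we turn to entropies. Corollary~\ref{cor:entropy} strictly improves \eqref{eq:HD} and allows quantum side information. Theorem~\ref{thm:sharp} concerns side information of unrestricted finite dimension. It shows that the bound is then exact on explicit ranges of parameters, and within $\log\frac{\kappa-2}{\kappa-3}$ of exact whenever $\kappa\ge4$. We do not determine the exact modulus of the conditional entropy for the remaining parameters.
\item In Section~\ref{sec:classical} we show that, for some parameters, quantum side information about a classical variable gives a strictly larger modulus of continuity than classical side information. Section~\ref{sec:other} lists further applications.
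\end{itemize}

\section{Notation and definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional, and $\log$ is taken to base $2$. Throughout,
\[
\alpha\in(1,\infty),\qquad \gamma:=1-\frac1\alpha\in(0,1).
\]
Let $\cA$ be a $*$-algebra of operators on $\cH$ containing $\one$, and let $\cD(\cA)$ be the set of density matrices in $\cA$. The main case is the algebra of all operators; subalgebras serve to include classical registers. The trace distance is $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

\paragraph{Sandwiched R\'enyi divergence}
For $X,V\ge0$ put
\[
Q(X\|V):=\tr\big[(V^{-\gamma/2}XV^{-\gamma/2})^\alpha\big]
\]
if the support of $X$ lies in that of $V$, with inverses taken on the support. Otherwise put $Q(X\|V):=\infty$. For states, $\Da(\rho\|\tau):=\frac1{\alpha-1}\log Q(\rho\|\tau)$ \cite{MDS13,WWY14}. We use the following standard properties \cite{MDS13,FL13,Bei13}, \cite[Chapter~4]{Tom16}.
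\begin{enumerate}[label=(Q\arabic*)]
\item $Q(aX\|bV)=a^\alpha b^{1-\alpha}Q(X\|V)$ for $a,b>0$, and $Q(X\|X)=\tr X$.
\item If $V\le V'$, then $Q(X\|V)\ge Q(X\|V')$.
\item $Q(X+X'\|V+V')\le Q(X\|V)+Q(X'\|V')$.
\item $Q$ does not increase when a quantum channel is applied to both arguments.
\end{enumerate}

\paragraph{Admissible sets}
Let $\kappa>1$. We call a non-empty compact convex set $\cC\subseteq\cD(\cA)$ \emph{$\kappa$-admissible} if $\Da(\rho\|\cC)\le\log\kappa$ for all $\rho\in\cD(\cA)$. It is convenient to work with
\[
N(\rho):=\inf_{\tau\in\cC}Q(\rho\|\tau)^{1/\alpha}=2^{\gamma\Da(\rho\|\cC)},
\]
which then takes values in $[1,\kappa^\gamma]$. Admissibility does not depend on $\alpha$. This is a form of a known fact about maximally resourceful states \cite{LBT19}, \cite[Theorem~4]{RBTL20}, and we include the short proof.

\begin{lemma}\label{lem:domination}
A non-empty compact convex set $\cC\subseteq\cD(\cA)$ is $\kappa$-admissible if and only if for every $\omega\in\cD(\cA)$ there is $\tau\in\cC$ with $\omega\le\kappa\tau$.
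\end{lemma}
\begin{proof}
If $\omega\le\kappa\tau$, then $Q(\omega\|\tau)\le\kappa^{\alpha-1}$ by (Q1) and (Q2). Conversely, let $\cC$ be $\kappa$-admissible and fix $\omega$. Given $Z\in\cD(\cA)$, let $\Pi\in\cA$ be the spectral projection of its largest eigenvalue. By (Q4),
\[
Q(\Pi/\tr\Pi\,\|\,\tau)\ge(\tr\Pi\tau)^{1-\alpha}.
\]
Hence some $\tau\in\cC$ has $\tr\Pi\tau\ge1/\kappa$, and then $\kappa\tr Z\tau\ge\|Z\|_\infty\ge\tr Z\omega$. The minimax theorem gives
\[
\max_{\tau\in\cC}\lambda_{\min}(\kappa\tau-\omega)=\min_{Z\in\cD(\cA)}\max_{\tau\in\cC}\tr[Z(\kappa\tau-\omega)]\ge0.\qedhere
\]
\end{proof}

Taking $\omega$ maximally mixed shows that an admissible set contains a full-rank state $\tau_0$. Since $Q(\rho\|(1-\delta)\tau+\delta\tau_0)\le(1-\delta)^{1-\alpha}Q(\rho\|\tau)$ for $\delta\in(0,1)$, the infimum defining $N$ may be restricted to full-rank $\tau$.

\section{A flow on pairs of positive operators}\label{sec:flow}

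Two states within trace distance $\eps$ satisfy
\begin{equation}\label{eq:AFW}
\rho+\Delta_-=\sigma+\Delta_+,\qquad \Delta_\pm\ge0,\qquad \tr\Delta_\pm=\eps.
\end{equation}
To see this, take the positive and negative parts of $\rho-\sigma$ and add the same multiple of $\one$ to both. If $\rho,\sigma\in\cA$, then $\Delta_\pm\in\cA$.

This decomposition is the basis of the Alicki--Fannes--Winter method \cite{AF04,Win16}, and it is also used in \cite{MD22,BCGM}. Convexity bounds the divergence of $\sigma+\Delta_+$ from above. What remains is a sharp lower bound on the divergence of $\rho+\Delta_-$. We obtain one by adding $\Delta_-$ gradually, while adding a multiple of $\Delta_+$ to the second argument at a matched rate.

\paragraph{The flow}
Let $X,Y,W\ge0$ and $V>0$ be operators on $\cH$, and let $t_0\in(0,1]$. For $s\in[0,1]$ define
\begin{equation}\label{eq:flow}
X_s:=X+s^{1/\alpha}Y,\qquad V_s:=V+t_sW,\qquad\text{where}\quad t_s^{1-\alpha}=(1-s)\,t_0^{1-\alpha}+s.
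\end{equation}
Thus $t_s$ runs from $t_0$ to $1$, and the flow ends at $(X+Y,V+W)$.

\begin{theorem}\label{thm:flow}
For the flow \eqref{eq:flow} and every $s\in[0,1]$,
\begin{equation}\label{eq:flow-ineq}
Q(X_s\|V_s)\ge(1-s)\,Q(X_0\|V_0)+s\,\big(\alpha\tr X_1-(\alpha-1)\tr V_1\big).
\end{equation}
\end{theorem}
We prove this in Section~\ref{sec:proof}. None of the four operators is assumed to commute with another.

\paragraph{Comparison to majorization flow}
From \cite{HD19} we take the idea of estimating a derivative along a suitable path and integrating. Majorization flow changes only the eigenvalues of a state, which suffices for unitarily invariant functions. The function $\Da(\cdot\|\cC)$ depends on eigenvectors as well. The path \eqref{eq:flow} is therefore built from the two states being compared, and the derivative is estimated by a noncommutative trace inequality.

\section{The derivative along the flow and proof of Theorem~\ref{thm:flow}}\label{sec:proof}

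The derivative of $Q$ along the flow involves two operators $E$ and $F$ between $0$ and $\one$, one for each argument. The next lemma controls both at once. We prove it by complex interpolation, a method brought to the study of $\Da$ by Beigi \cite{Bei13}.

\begin{lemma}\label{lem:young}
Let $S\ge0$, $V>0$, $0\le E\le\one$ and $0\le F\le\one$. For $c\ge1$ and $t\in(0,1]$, set
\[
H:=\one+(c-1)E,\qquad G:=\one+(t^{-1}-1)F.
\]
Then
\begin{equation}\label{eq:young}
\alpha\tr\big[V^\gamma S^{1/2}HS^{1/2}\big]-(\alpha-1)\tr[VG]
\le\tr\big[S^\alpha\big(\one+(c^\alpha-1)E-(1-t^{\alpha-1})F\big)\big].
\end{equation}
\end{lemma}
\begin{proof}
By continuity we may assume $S>0$. The matrix-valued function
\[
f(z):=V^{(1-z)/2}\,G^{(1-\alpha z)/2}\,S^{\alpha z/2}\,H^{\alpha z/2}
\]
is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$. Let $\|\cdot\|_2$ denote the Hilbert--Schmidt norm. Then
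\[
\|f(1/\alpha)\|_2^2=\tr\big[V^\gamma S^{1/2}HS^{1/2}\big].
\]
For real $y$, the matrix $f(iy)$ equals $V^{1/2}G^{1/2}$ up to unitary factors on the left and right. Thus $\|f(iy)\|_2^2=\tr[VG]=:M_0$.

On the other boundary line, put $K:=S^{\alpha(1+iy)/2}$, so that $KK^*=K^*K=S^\alpha$. Up to unitary factors on the left and right, $f(1+iy)$ equals $G^{(1-\alpha)/2}KH^{\alpha/2}$. Hence
\begin{align*}
\|f(1+iy)\|_2^2
&=\tr\big[G^{1-\alpha}S^\alpha\big]+\tr\big[G^{1-\alpha}K(H^\alpha-\one)K^*\big]\\
&\le\tr\big[S^\alpha(G^{1-\alpha}+H^\alpha-\one)\big]=:M_1,
\end{align*}
because $G^{1-\alpha}\le\one$ and $H^\alpha-\one\ge0$. Hadamard's three-lines theorem and the weighted arithmetic--geometric mean inequality give
\[
\alpha\|f(1/\alpha)\|_2^2\le\alpha M_0^{\gamma}M_1^{1/\alpha}\le(\alpha-1)M_0+M_1.
\]
Finally, convexity of the scalar functions $x^\alpha$ and $x^{1-\alpha}$, applied to the eigenvalues of $H$ and of $G$, yields
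\[
H^\alpha\le\one+(c^\alpha-1)E,\qquad G^{1-\alpha}\le\one-(1-t^{\alpha-1})F.
\]
So $M_1$ is at most the right-hand side of \eqref{eq:young}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Write $q(s):=Q(X_s\|V_s)$ and $\mu:=\alpha\tr X_1-(\alpha-1)\tr V_1$. Since $\alpha>1$, the map $S\mapsto\tr|S|^\alpha$ is continuously differentiable on self-adjoint matrices, with gradient $\alpha S^{\alpha-1}$ at $S\ge0$. Hence $q$ is continuous on $[0,1]$ and differentiable on $(0,1)$, and $q'$ is the sum of a contribution from each argument. Fix $s\in(0,1)$ and put
\[
t:=t_s,\qquad S:=V_s^{-\gamma/2}X_sV_s^{-\gamma/2}.
\]

\emph{The first argument.} As $0\le s^{1/\alpha}Y\le X_s$, there is an operator $0\le E\le\one$ with
\begin{equation}\label{eq:E}
s^{1/\alpha}\,V_s^{-\gamma/2}YV_s^{-\gamma/2}=S^{1/2}ES^{1/2}.
\end{equation}
We have $\partial_sX_s=\frac1{\alpha s}\,s^{1/\alpha}Y$, so the first argument contributes $\frac1s\tr[S^\alpha E]$ to $q'(s)$.

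\emph{The second argument.} Let $\cL$ be the Fr\'echet derivative of $Z\mapsto Z^\gamma$ at $V_s$. It is a positive linear map, since this power is operator monotone \cite[Chapter~V]{Bha97}, and $\cL(V_s)=\gamma V_s^\gamma$. In an eigenbasis of $V_s$ with eigenvalues $v_i$, the map $\cL$ multiplies the $i$th diagonal entry by $\gamma v_i^{\gamma-1}$. Therefore $\tr[V_s^{1-\gamma}\cL(W)]=\gamma\tr W$. Since $0\le tW\le V_s$, the operator
\begin{equation}\label{eq:F}
F:=\gamma^{-1}V_s^{-\gamma/2}\cL(tW)V_s^{-\gamma/2}
\quad\text{satisfies}\quad 0\le F\le\one,\qquad \tr[V_sF]=t\tr W.
\end{equation}
The derivative of $Z\mapsto Z^{-\gamma}$ at $V_s$ in the direction $tW$ is
\[
-V_s^{-\gamma}\cL(tW)V_s^{-\gamma}=-\gamma V_s^{-\gamma/2}FV_s^{-\gamma/2}.
\]
Now write $Q(X_s\|Z)=\tr[(X_s^{1/2}Z^{-\gamma}X_s^{1/2})^\alpha]$ and $R:=V_s^{-\gamma/2}X_s^{1/2}$, so that $RR^*=S$. The derivative of $Q(X_s\|\cdot)$ at $V_s$ in the direction $tW$ is then
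\[
-\alpha\gamma\tr\big[(R^*R)^{\alpha-1}R^*FR\big]=-(\alpha-1)\tr[S^\alpha F].
\]
Differentiating the definition of $t_s$ gives
\[
\frac{\partial_st_s}{t}=\frac{1-t^{\alpha-1}}{(\alpha-1)(1-s)}.
\]
So the second argument contributes $-\frac{1-t^{\alpha-1}}{1-s}\tr[S^\alpha F]$ to $q'(s)$.

\emph{Integration.} Adding the two contributions, we find
\[
q(s)+(1-s)q'(s)=\tr\big[S^\alpha\big(\one+(s^{-1}-1)E-(1-t^{\alpha-1})F\big)\big].
\]
This is the right-hand side of \eqref{eq:young} for $c=s^{-1/\alpha}$. Apply Lemma~\ref{lem:young} with $V_s$ in place of $V$. By \eqref{eq:E} and \eqref{eq:F}, the traces on its left-hand side are
\begin{align*}
\tr\big[V_s^\gamma S^{1/2}HS^{1/2}\big]&=\tr X_s+(1-s^{1/\alpha})\tr Y=\tr X_1,\\
\tr[V_sG]&=\tr V_s+(1-t)\tr W=\tr V_1.
\end{align*}
Thus $q+(1-s)q'\ge\mu$ on $(0,1)$, so $(q(s)-\mu)/(1-s)$ is non-decreasing on $[0,1)$. Comparing with $s=0$ proves \eqref{eq:flow-ineq} for $s<1$. The case $s=1$ follows by continuity.
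\end{proof}

\section{Establishing continuity bounds via the flow}\label{sec:bounds}

\paragraph{Previously known continuity bounds}
For the sandwiched conditional entropy with $\alpha>1$, Marwah and Dupuis \cite{MD22} used duality to obtain a bound in terms of $\sqrt{2\eps}$. Beigi and Goodarzi \cite{BG23} proved the bound $\frac1\gamma\log(1+2\eps d_A^{2\gamma})$. For $\kappa$-admissible sets in a full matrix algebra, \cite[Theorems~4.4, 4.17 and 4.20]{BCGM} bound $|\Da(\rho\|\cC)-\Da(\sigma\|\cC)|$ by each of
\begin{equation}\label{eq:BCGM}
\begin{gathered}
\log(1+\eps)+\frac1{\alpha-1}\log\Big(1+\eps\kappa^{\alpha-1}-\frac{\eps^\alpha}{(1+\eps)^{\alpha-1}}\Big),
\qquad \frac1\gamma\log(1+\eps\kappa^\gamma),\\
\log(1+\eps)+\frac1\gamma\log\Big(1+\eps\kappa^\gamma-\frac{\eps^{1+\gamma}}{(1+\eps)^\gamma}\Big).
\end{gathered}
\end{equation}
Which of the three is smallest depends on the parameters. The second already replaces $d$ by $d^{1-1/\alpha}$ in \eqref{eq:HD}, but it diverges as $\alpha\to1$. For bounds in terms of fidelity, see \cite{TT26}.

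\paragraph{New continuity bounds}
From now on $0<\eps\le1-1/\kappa$. Nothing is lost by this restriction, since $g_{\alpha,\kappa}(1-1/\kappa)=\log\kappa$ and the bound $\log\kappa$ holds at every distance. For $\theta\in(0,1)$ define
\[
U(\theta):=\eps\kappa^\gamma+(1-\eps)\theta^{-\gamma},\qquad
L(\theta):=\big((1-\eps)^\alpha\theta^{1-\alpha}+\eps^\alpha(1-\theta)^{1-\alpha}\big)^{1/\alpha}.
\]
Both functions are strictly decreasing on $(0,1-\eps]$, and $U(1/\kappa)=\kappa^\gamma$ and $L(1-\eps)=1$. The quantity $g_{\alpha,\kappa}(\eps)$ in \eqref{eq:g} is the maximum over $[1/\kappa,1-\eps]$ of
\[
r(\theta):=\frac1\gamma\log\frac{U(\theta)}{L(\theta)}.
\]

\begin{theorem}\label{thm:tradeoff}
Let $\alpha\in(1,\infty)$, $\kappa>1$ and $0<\eps\le1-1/\kappa$.
\begin{enumerate}[(a)]
\item Let $\cC\subseteq\cD(\cA)$ be $\kappa$-admissible, and let $\rho,\sigma\in\cD(\cA)$ satisfy $T(\rho,\sigma)\le\eps$. Then there is $\theta\in[1/\kappa,1-\eps]$ such that
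\begin{equation}\label{eq:tradeoff}
N(\rho)\le U(\theta)\qquad\text{and}\qquad N(\sigma)\ge L(\theta).
\end{equation}
\item For each $\theta\in[1/\kappa,1-\eps]$ there are a $\kappa$-admissible set of states on $\mathbb C^3$ and states $\rho,\sigma$ with $T(\rho,\sigma)=\eps$ for which both inequalities in \eqref{eq:tradeoff} are equalities.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
If $N(\rho)\le U(1-\eps)$, take $\theta=1-\eps$. Otherwise, since $N(\rho)\le U(1/\kappa)$, there is $\theta\in[1/\kappa,1-\eps)$ with $N(\rho)=U(\theta)$. Fix a full-rank $\tau\in\cC$. We must show that $Q(\sigma\|\tau)\ge L(\theta)^\alpha$.

Take $\Delta_\pm\in\cA$ as in \eqref{eq:AFW}, and set
\[
h:=\frac{1-\eps}{\theta}>1,\qquad \ell:=h(1-\theta)=h-1+\eps>\eps.
\]
We apply Theorem~\ref{thm:flow} with
\[
X=\rho,\quad Y=\frac\ell\eps\,\Delta_-,\quad V=h\tau,\quad W=\Delta_+,\quad
t_0=(\kappa\theta)^{-1/\alpha}\le1,\quad s=\Big(\frac\eps\ell\Big)^\alpha<1.
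\]
At the end of the flow, $\tr X_1=1+\ell=h+\eps=\tr V_1$. The last bracket in \eqref{eq:flow-ineq} therefore equals $h+\eps$.

Next consider the start of the flow. Lemma~\ref{lem:domination} provides $\tau_1\in\cC$ with $\Delta_+\le\eps\kappa\tau_1$. By convexity of $\cC$, there is $\tau_2\in\cC$ with
\[
V_0\le(h+t_0\eps\kappa)\,\tau_2=\theta^{-1/\alpha}U(\theta)\,\tau_2.
\]
Since $Q(\rho\|\tau_2)\ge N(\rho)^\alpha=U(\theta)^\alpha$, properties (Q1) and (Q2) give
\[
Q(X_0\|V_0)\ge\theta^\gamma U(\theta)=1-\eps+\eps\,t_0^{1-\alpha}.
\]
At time $s$ we have $X_s=\rho+\Delta_-=\sigma+\Delta_+$. By (Q3) and (Q1),
\[
Q(X_s\|V_s)\le h^{1-\alpha}Q(\sigma\|\tau)+\eps\,t_s^{1-\alpha}.
\]
Insert these estimates into \eqref{eq:flow-ineq}. The term $\eps t_s^{1-\alpha}=(1-s)\eps t_0^{1-\alpha}+s\eps$ cancels, leaving
\[
h^{1-\alpha}Q(\sigma\|\tau)\ge(1-s)(1-\eps)+sh=1-\eps+\eps^\alpha\ell^{1-\alpha}.
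\]
Multiplying by $h^{\alpha-1}$ gives $Q(\sigma\|\tau)\ge L(\theta)^\alpha$.
\end{proof}

The examples for part (b), and those for the conditional entropy below, come from the following construction.

\begin{lemma}\label{lem:pair}
Let $\theta\in(0,1)$. Let $\Pi_1,\Pi_2,\Pi_3$ be non-zero mutually orthogonal projections, and put $\pi_i:=\Pi_i/\tr\Pi_i$. Suppose that a $\kappa$-admissible set $\cC$ contains $\theta\pi_2+(1-\theta)\pi_3$, and that
\begin{equation}\label{eq:witness}
\tr\big[(\kappa\Pi_1+\theta^{-1}\Pi_2)\,\tau\big]\le1
\end{equation}
for all $\tau\in\cC$. Then the states $\rho=\eps\pi_1+(1-\eps)\pi_2$ and $\sigma=(1-\eps)\pi_2+\eps\pi_3$ satisfy
\[
T(\rho,\sigma)=\eps,\qquad N(\rho)\ge U(\theta),\qquad N(\sigma)\le L(\theta).
\]
\end{lemma}
\begin{proof}
We have $\rho-\sigma=\eps(\pi_1-\pi_3)$ and $Q(\sigma\|\theta\pi_2+(1-\theta)\pi_3)=L(\theta)^\alpha$, which give the first and last claims. For full-rank $\tau\in\cC$, put $p_i=\tr\Pi_i\tau$. By H\"older's inequality, \eqref{eq:witness} and (Q4),
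\[
U(\theta)\le\big(\eps^\alpha p_1^{1-\alpha}+(1-\eps)^\alpha p_2^{1-\alpha}\big)^{1/\alpha}\big(\kappa p_1+\theta^{-1}p_2\big)^\gamma\le Q(\rho\|\tau)^{1/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}(b)]
Let $\Pi_1,\Pi_2,\Pi_3$ be the coordinate projections on $\mathbb C^3$, and let $\cC$ consist of all states satisfying \eqref{eq:witness}. It contains $\theta\Pi_2+(1-\theta)\Pi_3$. Since $\theta^{-1}\le\kappa$, it also contains $\kappa^{-1}\omega+(1-\kappa^{-1})\Pi_3$ for every state $\omega$. Hence it is $\kappa$-admissible by Lemma~\ref{lem:domination}.

Take $\rho$ and $\sigma$ from Lemma~\ref{lem:pair}. By part (a), there is $\theta'\in[1/\kappa,1-\eps]$ with
\[
U(\theta)\le N(\rho)\le U(\theta'),\qquad L(\theta')\le N(\sigma)\le L(\theta).
\]
As $U$ and $L$ are strictly decreasing, $\theta'=\theta$ and equality holds throughout.
\end{proof}

\begin{theorem}[Optimal uniform continuity bound]\label{thm:main}
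Let $\alpha\in(1,\infty)$, $\kappa>1$ and $0<\eps\le1-1/\kappa$. For every $\kappa$-admissible set $\cC\subseteq\cD(\cA)$ and all $\rho,\sigma\in\cD(\cA)$ with $T(\rho,\sigma)\le\eps$,
\begin{equation}\label{eq:main}
\big|\Da(\rho\|\cC)-\Da(\sigma\|\cC)\big|\le g_{\alpha,\kappa}(\eps).
\end{equation}
Equality is attained by some $\kappa$-admissible set and pair of states on $\mathbb C^3$.

With $\eta:=\eps/(1-\eps)$, the maximum in \eqref{eq:g} is attained only at $\theta_*:=\max\{1/\kappa,\theta_0\}$, where $\theta_0$ is the unique zero in $(0,1)$ of
\begin{equation}\label{eq:J}
J(\theta):=(1-\theta)^\alpha-(\eta\theta)^\alpha-(\eta\theta)^{\alpha-1}(\kappa\theta)^{-\gamma}.
\end{equation}
In particular, $g_{\alpha,\kappa}(\eps)$ equals Audenaert's expression
\begin{equation}\label{eq:Audenaert}
\frac1{1-\alpha}\log\big((1-\eps)^\alpha+(\kappa-1)^{1-\alpha}\eps^\alpha\big)
\end{equation}
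if and only if
\begin{equation}\label{eq:threshold}
\eta^{\alpha-1}(\eta+\kappa)\ge(\kappa-1)^\alpha.
\end{equation}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:tradeoff}(a) gives
\[
\Da(\rho\|\cC)-\Da(\sigma\|\cC)=\frac1\gamma\log\frac{N(\rho)}{N(\sigma)}\le r(\theta)
\]
for some $\theta\in[1/\kappa,1-\eps]$. Exchanging $\rho$ and $\sigma$ proves \eqref{eq:main}. The maximizer $\theta_*$ is identified in Lemma~\ref{lem:scalar}, and Theorem~\ref{thm:tradeoff}(b) with $\theta=\theta_*$ gives equality. Finally, \eqref{eq:Audenaert} equals $r(1/\kappa)$, and \eqref{eq:threshold} says that $J(1/\kappa)\le0$, that is, $\theta_*=1/\kappa$.
\end{proof}

\paragraph{Comparison with previous bounds}
Since \eqref{eq:main} is attained, $g_{\alpha,\kappa}(\eps)$ is at most each of the three bounds \eqref{eq:BCGM}. From $L(\theta)\ge1$ and $L(\theta)>(1-\eps)\theta^{-\gamma}$ we also get the strict inequality
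\begin{equation}\label{eq:Lip}
g_{\alpha,\kappa}(\eps)<\frac1\gamma\log(1+\eps\kappa^\gamma)\le\frac{\alpha}{\alpha-1}\,\frac{\kappa^{1-1/\alpha}\,\eps}{\ln2}.
\end{equation}
For example, at $\alpha=2$, $\kappa=9$ and $\eps=\frac14$, the bounds \eqref{eq:BCGM} are approximately $2.00$, $1.61$ and $1.75$. The optimal bound is $g_{2,9}(\frac14)\approx1.44$, attained at $\theta_*\approx0.635$.

Both limits in the order give known sharp bounds. For fixed $\eps$ and $\kappa$, condition \eqref{eq:threshold} holds once $\alpha$ is close enough to $1$. Hence
\[
\lim_{\alpha\downarrow1}g_{\alpha,\kappa}(\eps)=h_2(\eps)+\eps\log(\kappa-1),
\]
where $h_2$ is the binary entropy. This is the expression in \cite{Aud07,BCK26}. Comparing $r(1-\eps)$ with \eqref{eq:Lip} shows that $g_{\alpha,\kappa}(\eps)\to\log(1+\eps\kappa)$ as $\alpha\to\infty$. For $\kappa=d$ this is the min-entropy bound of \cite{HD19}.

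\subsection{Continuity bounds for the R\'enyi entropy and its conditional version}\label{sec:conditional}

Consider a bipartite system $AB$ with $d_A\ge2$. The sandwiched conditional entropy is
\[
\Ha(A|B)_\rho:=\log d_A-\Da(\rho\|\cC_{A|B}),\qquad
\cC_{A|B}:=\Big\{\frac{\one_A}{d_A}\otimes\tau_B:\ \tau_B\text{ a state}\Big\}.
\]
For $d_B=1$ it is the R\'enyi entropy $H_\alpha(\rho)=\frac1{1-\alpha}\log\tr\rho^\alpha$. A state is \emph{classical on $A$} if it has the form $\sum_x|x\rangle\langle x|\otimes\rho_x$ in a fixed basis of $A$.

\begin{corollary}\label{cor:entropy}
Let $\alpha\in(1,\infty)$, $\kappa=d_A\min\{d_A,d_B\}$ and $0<\eps\le1-1/\kappa$. If $T(\rho_{AB},\sigma_{AB})\le\eps$, then
\begin{equation}\label{eq:conditional}
\big|\Ha(A|B)_\rho-\Ha(A|B)_\sigma\big|\le g_{\alpha,\kappa}(\eps).
\end{equation}
If \eqref{eq:threshold} holds, equality is attained in the given dimensions. When both states are classical on $A$, the bound \eqref{eq:conditional} also holds with $\kappa=d_A$, for $\eps\le1-1/d_A$.
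\end{corollary}
\begin{proof}
Put $k=\min\{d_A,d_B\}$. Every state satisfies $\omega_{AB}\le k\,\one_A\otimes\omega_B$; see for instance \cite[Lemma~2.8]{CL26}. A state that is classical on $A$ satisfies $\omega_{AB}\le\one_A\otimes\omega_B$. The bounds follow from Lemma~\ref{lem:domination} and Theorem~\ref{thm:main}, applied to the full and to the block-diagonal algebra respectively.

For equality, take the isotropic pair used in \cite{CL26}. Let $\rho$ be maximally entangled of Schmidt rank $k$, and let $B_0$ be the support of $\rho_B$, so that $AB_0$ has dimension $\kappa$. Set
\[
\sigma=(1-\eps)\rho+\frac{\eps}{\kappa-1}(\one_{AB_0}-\rho).
\]
Every $\tau\in\cC_{A|B}$ has $\tr\rho\tau\le1/\kappa$, so $N(\rho)\ge\kappa^\gamma=U(1/\kappa)$ by (Q4). The choice $\tau=\one_{AB_0}/\kappa$ gives $N(\sigma)\le L(1/\kappa)$. The entropies therefore differ by at least $r(1/\kappa)$, which equals $g_{\alpha,\kappa}(\eps)$ under \eqref{eq:threshold}.
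\end{proof}

For $d_B=1$ we obtain $|H_\alpha(\rho)-H_\alpha(\sigma)|\le g_{\alpha,d}(\eps)$, which is strictly stronger than \eqref{eq:HD} by \eqref{eq:Lip}. In this case we claim tightness only under \eqref{eq:threshold}. Our examples for other values of $\theta_*$ need side information.

\paragraph{Sums of projections}
For an integer $\kappa\ge2$, call $\theta$ \emph{realizable} if there are projections $P_1,\dots,P_\kappa$ on a non-zero finite-dimensional space with $\sum_xP_x=\kappa\theta\,\one$. Let $\Theta_\kappa$ be the closure of the set of realizable numbers. It contains $0,\frac1\kappa,\frac2\kappa,\dots,1$. For $\kappa\ge4$ put
\[
\theta_\pm:=\tfrac12\big(1\pm\sqrt{1-4/\kappa}\big),\qquad\text{so that}\quad \theta_++\theta_-=1,\quad \theta_+\theta_-=1/\kappa.
\]
Kruglyak, Rabanovich and Samoilenko proved that for $\kappa\ge5$ every rational number in $[\theta_-,\theta_+]$ is realizable \cite{KRS02}; see also \cite[Theorem~2.2]{MR20} and the paragraph before it. For $\kappa=4$ the interval is the single point $\frac12$. Thus
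\begin{equation}\label{eq:KRS}
[\theta_-,\theta_+]\subseteq\Theta_\kappa\qquad\text{for all }\kappa\ge4.
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $\alpha\in(1,\infty)$ and $d_A\ge2$. Consider either all states, with $\kappa=d_A^2$, or the states classical on $A$, with $\kappa=d_A$. For $0<\eps\le1-1/\kappa$, let $M(\eps)$ be the supremum of the left-hand side of \eqref{eq:conditional} over all finite-dimensional $B$ and all such pairs with $T(\rho,\sigma)\le\eps$.
\begin{enumerate}[(a)]
\item If $\theta_*\in\Theta_\kappa$, then $M(\eps)=g_{\alpha,\kappa}(\eps)$.
\item The hypothesis of (a) holds under \eqref{eq:threshold}. It also holds if $\kappa\ge4$ and
\begin{equation}\label{eq:range}
\frac1{\kappa-3}\le\frac{\eps}{1-\eps}\le3^{-1/(\alpha-1)}(\kappa-3).
\end{equation}
In particular, for fixed $\alpha$ and $\eps\in(0,1)$ it holds for all sufficiently large $d_A$.
\item If $\kappa\ge4$, then for every $\eps\in(0,1-1/\kappa]$,
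\[
g_{\alpha,\kappa}(\eps)-\log\frac{\kappa-2}{\kappa-3}\le M(\eps)\le g_{\alpha,\kappa}(\eps).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
As in Corollary~\ref{cor:entropy}, the set $\cC_{A|B}$ is $\kappa$-admissible for every $B$, so $M(\eps)\le g_{\alpha,\kappa}(\eps)$. We claim that
\begin{equation}\label{eq:lower}
M(\eps)\ge r(\theta)\qquad\text{for all }\theta\in\Theta_\kappa\cap(0,1).
\end{equation}
By continuity of $r$, we may assume that $\theta$ is realized by projections $P_1,\dots,P_\kappa$. If $A$ is classical, put $P=\sum_x|x\rangle\langle x|\otimes P_x$. Otherwise put $P=\sum_x\Phi_x\otimes P_x$, where the $\Phi_x$ project onto an orthonormal basis of $d_A^2$ maximally entangled vectors of $AA'$, and $A'$ is a copy of $A$ belonging to the side information. In both cases $P$ is a projection on a system $AB_1$, and
\[
\tr_AP=d_A\theta\,\one_{B_1}.
\]
The same construction for the realizable number $1/\kappa$ gives a projection $P'$ on a system $AB_2$ with $\tr_AP'=(d_A/\kappa)\one_{B_2}$. Let $B=B_1\oplus B_2$ and
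\[
\Pi_1=P',\qquad\Pi_2=P,\qquad\Pi_3=\one_{AB_1}-P.
\]
Then $\tr_A[\kappa\Pi_1+\theta^{-1}\Pi_2]=d_A\one_B$, so \eqref{eq:witness} holds on $\cC_{A|B}$. Moreover, $\theta\pi_2+(1-\theta)\pi_3$ is the maximally mixed state of $AB_1$, which lies in $\cC_{A|B}$. Lemma~\ref{lem:pair} now yields \eqref{eq:lower}, with states that are classical on $A$ when this is required. Taking $\theta=\theta_*$ proves (a).

Under \eqref{eq:threshold} we have $\theta_*=1/\kappa\in\Theta_\kappa$. For the rest of the proof let $\kappa\ge4$, and put $w:=\theta_+/\theta_-\ge1$. Since $w+1/w=\kappa-2$, we have $w\ge\kappa-3$.

Assume \eqref{eq:range}. The first inequality gives $\eta\ge1/w$, that is, $\eps\ge\theta_-$. Hence $\theta_*\le1-\eps\le\theta_+$. The second shows that $y:=w/\eta$ satisfies $y^{\alpha-1}\ge3$. Using $\kappa\theta_-\ge1$ and $\theta_+\ge\frac12$, we find
\[
\frac{J(\theta_-)}{(\eta\theta_-)^\alpha}=y^\alpha-1-\frac{y}{\theta_+}(\kappa\theta_-)^{-\gamma}\ge3y-1-2y\ge0.
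\]
Since $J$ is strictly decreasing (Lemma~\ref{lem:scalar}), $\theta_*\ge\theta_0\ge\theta_-$. Together with \eqref{eq:KRS}, this proves (b).

For (c), it remains to treat $\theta_*\notin[\theta_-,\theta_+]$. If $\theta_*<\theta_-$, take $\theta=1/\kappa$; then $\theta_*/\theta\le\kappa\theta_-=1/\theta_+$. If $\theta_*>\theta_+$, take $\theta=\theta_+$; again $\theta_*/\theta\le1/\theta_+$. In both cases $\theta\in\Theta_\kappa$ and $\theta\le\theta_*$. By \eqref{eq:lower} and Lemma~\ref{lem:scalar},
\[
g_{\alpha,\kappa}(\eps)-M(\eps)\le r(\theta_*)-r(\theta)\le\log\frac1{\theta_+}=\log\Big(1+\frac1w\Big)\le\log\frac{\kappa-2}{\kappa-3}.\qedhere
\]
\end{proof}

\begin{remark}
We leave open the exact value of $M(\eps)$ when $\theta_*\notin\Theta_\kappa$.
\end{remark}

\subsection{Failure of a quantum to classical reduction}\label{sec:classical}

Without side information, the quantum and classical continuity problems for $H_\alpha$ are equivalent \cite{HD19}. With side information and $\frac12\le\alpha\le1$, the sharp quantum bounds of \cite{BCK26,CL26} still coincide with the classical bounds for an alphabet of size $\kappa$. We now show that this is no longer true for $\alpha>1$.

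Let $M_{\mathrm{cl}}(\eps)$ be the supremum of the left-hand side of \eqref{eq:conditional} over all finite sets $\cY$ and all pairs of distributions on $\{1,\dots,d\}\times\cY$ within total variation distance $\eps$.

\begin{proposition}\label{prop:classical}
Let $\alpha\in(1,\infty)$, $\kappa=d\ge2$ and $0<\eps\le1-1/d$. If $d\theta_*$ is not an integer, then $M_{\mathrm{cl}}(\eps)<g_{\alpha,d}(\eps)$.
\end{proposition}
\begin{proof}
For a non-negative array $p$, write $|p|$ for the sum of its entries and $p_y=(p(x,y))_x$ for its columns. By (Q4), it suffices to use reference states of the form $\tau(x,y)=\tau_y/d$. H\"older's inequality then gives
\[
N(p)=d^\gamma\sum_y\|p_y\|_\alpha,
\]
and for $p\ne0$ the unique minimizer of this form has $\tau_y\propto\|p_y\|_\alpha$. We use this formula for unnormalized arrays too.

If $p$ and $q$ are distributions within distance $\eps$, choose $0\le m\le\min\{p,q\}$ with $|m|=1-\eps$. The triangle inequality gives $N(p)\le N(m)+\eps d^\gamma$. Thus
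\begin{equation}\label{eq:relaxation}
2^{\gamma M_{\mathrm{cl}}(\eps)}\le\sup\Big\{\frac{N(m)+\eps d^\gamma}{N(q)}:\ 0\le m\le q,\ |m|=1-\eps,\ |q|=1\Big\}.
\end{equation}
Consider the triples $(|m|,N(m),N(q))$ with $0\le m\le q$ and $|q|=1$. Those with $|\cY|=1$ form a compact subset of $\mathbb R^3$, and those with arbitrary finite $\cY$ form its convex hull, which is also compact. Since $N(q)\ge1$, the supremum in \eqref{eq:relaxation} is attained.

Take a maximizing pair $(m,q)$ and delete the zero columns of $q$. Let $\tau>0$ be the minimizer for $q$, and let $e=m/q$ entrywise, with $0/0=0$. Then
\[
N(q)^\alpha=Q(m\|e\tau)+Q(q-m\|(1-e)\tau).
\]
Define $\theta>0$ by $Q(m\|e\tau)=(1-\eps)^\alpha\theta^{1-\alpha}$. H\"older's inequality gives $\theta\le|e\tau|<1$ and
\[
Q(q-m\|(1-e)\tau)\ge\eps^\alpha(1-|e\tau|)^{1-\alpha}\ge\eps^\alpha(1-\theta)^{1-\alpha}.
\]
Hence $N(q)\ge L(\theta)$. We also have
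\begin{equation}\label{eq:chain}
N(m)^\alpha\le Q(m\|\tau)\le Q(m\|e\tau),
\end{equation}
so $N(m)+\eps d^\gamma\le U(\theta)$. It follows that $M_{\mathrm{cl}}(\eps)\le r(\theta)$.

As $d\theta_*\ne1$, we have $\theta_*=\theta_0$, which by Lemma~\ref{lem:scalar} is the unique maximizer of $r$ on all of $(0,1)$. Suppose that $M_{\mathrm{cl}}(\eps)\ge r(\theta_*)$. Then $\theta=\theta_*=|e\tau|$, and both inequalities in \eqref{eq:chain} are equalities.

Equality in the second of these makes $e$ the indicator function of the support of $m$. The relation $\theta=|e\tau|$ is the equality case of H\"older's inequality, so $m\propto e\tau$. Thus $\|m_y\|_\alpha\propto k_y^{1/\alpha}\tau_y$, where $k_y$ is the number of non-zero entries of $m_y$. Equality in the first inequality of \eqref{eq:chain} says that $\|m_y\|_\alpha\propto\tau_y$. So all the $k_y$ equal one integer $k$, and $d\theta_*=d\,|e\tau|=k$. This contradicts the hypothesis.
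\end{proof}

For instance, let $\alpha=2$, $d=9$ and $\eps=\frac14$. Then $J(5/9)>0>J(6/9)$, so $5<9\theta_*<6$, and \eqref{eq:range} holds. By Theorem~\ref{thm:sharp} and Proposition~\ref{prop:classical}, the conditional collision entropy of a nine-valued classical variable has a strictly larger modulus of continuity at distance $\frac14$ with quantum side information than with classical side information.

\subsection{Continuity bounds for other entropic quantities}\label{sec:other}

In each of the following cases, $\alpha\in(1,\infty)$ and $T(\rho,\sigma)\le\eps\le1-1/\kappa$. We do not claim tightness for the particular sets named here.
\begin{itemize}
\item \emph{Functions of the divergence.} For $\kappa$-admissible $\cC$ and any non-decreasing $f:[1,\kappa^\gamma]\to\mathbb R$, Theorem~\ref{thm:tradeoff} gives
\[
|f(N(\rho))-f(N(\sigma))|\le\sup_{1/\kappa\le\theta\le1-\eps}\big[f(U(\theta))-f(L(\theta))\big],
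\]
and this is optimal over the class of $\kappa$-admissible sets. For $\cC=\{\one/d\}$ one has $\tr\rho^\alpha=d^{1-\alpha}N(\rho)^\alpha$. The bound therefore covers every Convex-Type $(h,\phi)$-entropy of \cite{HD19} with $\phi(x)=x^\alpha$, and the unified entropies of order $\alpha$.
\item \emph{Entanglement.} Let $\cC$ be the set of separable states and $k=\min\{d_A,d_B\}\ge2$. A pure state is at most $k$ times its dephasing in the Schmidt basis, which is separable. By taking mixtures, $\cC$ is $k$-admissible. So \eqref{eq:main} holds with $\kappa=k$ for the sandwiched R\'enyi relative entropy of entanglement.
\item \emph{Coherence.} A state on $\mathbb C^d$ is at most $d$ times its diagonal part. So \eqref{eq:main} holds with $\kappa=d$ when $\cC$ is the set of diagonal states.
\item \emph{A fixed reference state.} If $\tau$ has full rank, for example if it is a Gibbs state, then \eqref{eq:main} applies to $\Da(\cdot\|\tau)$ with $\kappa=1/\lambda_{\min}(\tau)$.
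\end{itemize}

\appendix
\section{The one-dimensional maximization}

\begin{lemma}\label{lem:scalar}
The function $J$ in \eqref{eq:J} is strictly decreasing on $(0,1)$ and has a unique zero $\theta_0$, which lies in $(0,1-\eps)$. The function $r$ is strictly increasing on $(0,\theta_0]$ and strictly decreasing on $[\theta_0,1)$. Moreover,
\[
r(\theta')-r(\theta)\le\log(\theta'/\theta)\qquad\text{for }0<\theta\le\theta'<1.
\]
\end{lemma}
\begin{proof}
The power of $\theta$ in the last term of $J$ is $\alpha-1-\gamma=\gamma(\alpha-1)>0$. Hence $J$ is strictly decreasing, and $J(\theta)\to1$ as $\theta\to0$. At $\theta=1-\eps$ the first two terms cancel, so $J(1-\eps)<0$. This proves the first claim.

Next write
\[
\frac{U(\theta)}{L(\theta)}=\frac{1+a}{(1+b)^{1/\alpha}},\qquad
a:=\eta(\kappa\theta)^\gamma,\qquad b:=\eta^\alpha\Big(\frac{\theta}{1-\theta}\Big)^{\alpha-1}.
\]
Differentiation gives
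\[
(\ln2)\,\theta\,r'(\theta)=\frac a{1+a}-\frac b{(1+b)(1-\theta)}.
\]
The right-hand side is less than $1$, and integrating yields the last claim. It also has the same sign as
\[
(1-\theta)\Big(1+\frac1b\Big)-\Big(1+\frac1a\Big)=\frac{J(\theta)}{\eta^\alpha\theta^{\alpha-1}},
\]
which gives the monotonicity of $r$ on either side of $\theta_0$.
\end{proof}

\end{document}
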